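# Near-Optimal Approximation over Incoherent Dictionaries in Sublinear Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal D$ be a dictionary of $n$ unit vectors in $\mathbb R^N$ whose pairwise inner products are at most $\mu$ in magnitude. Given a signal $\mathbf A$, we seek a combination of $B$ dictionary vectors that is almost as close to $\mathbf A$ as the best such combination. Gilbert, Muthukrishnan and Strauss came within a factor $1+\epsilon$ when $\mu B^2=O(\epsilon)$. They avoided scanning $\mathcal D$ for each signal by building a nearest neighbor structure, whose size is $n$ raised to a power that grows with $B/\epsilon$.

We obtain the factor $1+\epsilon$, with $B$ terms, whenever $\mu B=O(\epsilon)$, and with an absolute exponent of $n$. Our algorithm uses no preprocessing. On any batch of at least $n$ signals it spends time $(N+n^{0.82})(B\log n/\epsilon)^{O(1)}$ per signal. The exponent $0.82$ drops to almost $3/4$ with recent bounds on matrix multiplication, and to almost $2/3$ for larger batches. The algorithm gives a constant factor, with the same exponents, up to the uniqueness threshold $(2B-1)\mu<1$. Under the Orthogonal Vectors Conjecture, the condition $\mu B=O(\epsilon)$ is necessary for saving a fixed power of $n$, even after polynomial preprocessing. Our main tool is a batch decoder that works up to the Johnson bound for every incoherent dictionary.

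## 1 Introduction

### 1.1 Background on Sparse Approximation

A *dictionary* is a set $\mathcal D=\{\phi_1,\dots,\phi_n\}$ of unit vectors in $\mathbb R^N$, called *atoms*. It is *$\mu$-coherent* if $|\langle\phi_i,\phi_j\rangle|\le\mu$ for $i\ne j$. A *$B$-term representation* of a signal $\mathbf A$ is a linear combination $\mathbf R$ of at most $B$ atoms. We write $\sigma$ for the least possible error $\|\mathbf A-\mathbf R\|$ in the Euclidean norm, and we say that $\mathbf R$ has *ratio* $c$ if $\|\mathbf A-\mathbf R\|^2\le c\,\sigma^2$.

An incoherent dictionary can have far more atoms than dimensions, and one dictionary usually serves many signals, such as all the patches in a collection of images. The dominant cost is then the comparison of every signal with every atom. We ask which ratios can be guaranteed without paying that cost.

### 1.2 State of the Art

Gilbert, Muthukrishnan and Strauss [7, Theorem 2.1] proved ratio $1+2064\mu B^2$ for $B<1/(32\mu)$. With Tropp [22] they improved the constants and treated a wider class of dictionaries, with an excess still of order $\mu B^2$. Tropp [21] showed that orthogonal matching pursuit (OMP) recovers every exactly $B$-term signal when $(2B-1)\mu<1$, and has ratio $1+6B$ when $\mu B\le1/3$. Beyond the first of these thresholds, exact representations need not be unique. Livshitz [14] obtained error $3\sigma$ for $\mu B\le1/20$ by allowing $2B$ terms. Das and Kempe [5] approximate the captured energy $\|\mathbf A\|^2-\sigma^2$, which does not control the ratio.

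The main algorithmic result of [7], Theorem 2.2 there, handles a signal in time $N(B\log n/\epsilon)^{O(1)}$ when $\mu B^2=O(\epsilon)$. Its preprocessing cost is recorded as $(Bn/\epsilon)^{O(1)}$, and this needs a qualification. The nearest neighbor structures it uses, such as [12], have size about $n^{O(1/\xi^2)}$ at accuracy $1+\xi$, and they are called with $\xi$ of order $\epsilon/B$ or less. The argument therefore gives preprocessing cost $n^{\mathrm{poly}(B/\epsilon)}$, which is polynomial only for fixed $B$ and $\epsilon$.

### 1.3 Searching for Correlated Atoms

Greedy methods repeatedly look for atoms that correlate with a residual. Atoms of correlation $\rho\approx\sqrt{\epsilon/B}$ must be found, since $B$ of them can carry an $\epsilon$ fraction of the residual's energy. Two techniques are available.

- *Hashing.* Jain, Tewari and Dhillon [9] accelerate a variant of OMP by locality-sensitive hashing. The search exponent tends to $1$ as $\rho\to0$.
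- *Tensor powers and matrix multiplication.* Valiant [24] and Karppa, Kaski and Kohonen [11] process a batch of queries, assuming that nearly all correlations lie below a background level $\tau<\rho$. For $\tau$ close to $\rho$, the saving in the exponent in [11] is of order $1-\log\rho/\log\tau$.

Coherence guarantees no background level below $\sqrt\mu$. For example, the atoms $\sqrt\mu\,e_0+\sqrt{1-\mu}\,e_i$ all have correlation $\sqrt\mu$ with $e_0$. The second technique thus saves a fixed power of $n$ when $\mu\le(\epsilon/B)^{1+\Omega(1)}$. When $\mu B$ is comparable to $\epsilon$, its saving in the exponent is only $O(1/\log(B/\epsilon))$. We know of no earlier method that saves a fixed power in this range, or for exact recovery when $\mu B$ is a constant.

### 1.4 Our Contributions

We give three results.

- **Batches of signals (Theorem 2.2).** If $(2B-1)\mu\le1-\delta$, we achieve ratio $1+1600\mu B/\delta^3$. For $Q$ arbitrary signals, the total time is
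$$\Big((n+Q)N+\frac{nQ}{\min(n,Q)^{0.18}}\Big)\Big(\frac{\log nQ}{\mu\delta}\Big)^{O(1)},$$
including all work on the dictionary. All exponents are absolute. The theorem also gives the better exponents mentioned in the abstract.

- **Single signals (Theorem 2.3).** We keep the query time of [7], weaken its hypothesis from $\mu B^2=O(\epsilon)$ to $\mu B=O(\epsilon)$, and reduce the preprocessing to $Nn^{O(B/\epsilon)}$.

- **Optimality of the ratio (Theorem 3.1).** Under the Orthogonal Vectors Conjecture, for each $\gamma>0$ there is a $\kappa>0$, independent of $B$ and $\mu$, such that ratio $1+\kappa\mu B$ is unattainable in time $n^{1-\gamma}$ per signal.

The first is the main result. Together with the third, it identifies $1+\Theta(\mu B)$ as the best ratio compatible with saving a fixed power of $n$. The algorithms are in §2. Particular dictionaries, including the hard ones, are in §3.

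### 1.5 Technical Overview

We reduce the problem to $2B+1$ requests to list the atoms whose correlation with a given vector exceeds $(1+\beta)\sqrt\mu$. The reduction keeps the two phases of [7]. Its error phase adapts Tropp's analysis of OMP [21]. Its energy phase is one step of hard thresholding [2], which may discard atoms chosen earlier.

The main work is the listing. Divide the atoms by $\sqrt\mu$. Distinct atoms now have inner product at most $1$ in magnitude, while a sought atom has inner product above $1+\beta$ with the query. A tensor power of order $(\log n)/\beta$ makes this gap polynomial in $n$. But it also raises the norms to $n^{\Theta(\log(1/\mu)/\beta)}$, too much for the random sampling used in [11, 24].

We instead take one tensor factor at a time, and after each one we keep only the leading eigenspace of the atoms' second moment matrix. This is the truncation pattern of the tensor-train decomposition [17]. The new point is that coherence bounds both the retained dimension and the retained norms, uniformly over all the steps. The inner product of a sought pair would grow geometrically if it stayed in the retained spaces, so at some step a noticeable part of it must be discarded. In the discarded space, every query has polynomially small mean square inner product with the atoms. The pair stands out there, and can be found by signed aggregation [11, 24] and hashing [4, 18], with its identity read off bit by bit [6].

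## 2 Representation over Incoherent Dictionaries

We count real arithmetic operations, square roots, comparisons and random samples at unit cost. We assume $n\ge2$ and $B\le n$. The number $\mu\in(0,1]$ is any known upper bound on the coherence. The atoms need not span $\mathbb R^N$. Let $\Phi$ be the matrix whose columns are the atoms.

### 2.1 Consequences of Small Coherence

**Definition 2.1.** For $0<\beta\le1$, the *list* of a vector $x$ is
$$H_\beta(x)=\{i:\ |\langle x,\phi_i\rangle|>(1+\beta)\sqrt\mu\,\|x\|\}.$$

Both parts of the next lemma are standard. The second is the Johnson bound.

**Lemma 2.1.** *In a $\mu$-coherent dictionary:*

1. *If $h$ has at most $s$ nonzero entries, then $\big|\|\Phi h\|^2-\|h\|^2\big|\le(s-1)\mu\|h\|^2$.*
2. *Every $x$ has $|H_\beta(x)|\le1/(2\beta\mu)$.*

*Proof.* The difference in part 1 is at most $\mu(\|h\|_1^2-\|h\|^2)$, and $\|h\|_1^2\le s\|h\|^2$. For part 2, let $m=|H_\beta(x)|$, and let $y$ be the sum of the listed atoms, signed to correlate positively with $x$. Then $m^2(1+\beta)^2\mu\le\|y\|^2\le m+m^2\mu$. ∎

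### 2.2 Overall Algorithm

Assume $(2B-1)\mu\le1-\delta$ with $0<\delta<1$. Set $\beta=\delta/10$ and $\rho=(1+\beta)\sqrt\mu$. Start with $U=\emptyset$, and do the following in rounds $0,1,\dots,2B$.

1. Compute the orthogonal projection $\Phi u$ of $\mathbf A$ on the atoms in $U$, with $u$ supported on $U$. Let $r=\mathbf A-\Phi u$.
2. Obtain the list $H=H_\beta(r)$.
3. *(Energy phase.)* Compute the entries of $v=u+\Phi^{T}r$ that lie in $U\cup H$. Form a candidate $z$ by keeping the $B$ largest of these in magnitude, or all of them if there are fewer, and setting the other entries to zero.
4. *(Error phase.)* If $H$ is empty, stop. Otherwise add to $U$ an index $j\in H$ that maximizes $|\langle r,\phi_j\rangle|$.

Return the representation $\Phi z$ of least error among the candidates.

The index chosen in step 4 is new, since $r$ is orthogonal to the atoms in $U$. It also maximizes $|\langle r,\phi_j\rangle|$ over the whole dictionary. Thus $|U|=t$ in step 1 of round $t$, and these atoms are independent by Lemma 2.1.

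For the analysis, fix an optimal coefficient vector $z^*$ with support $S$, and put $B'=B+\lfloor\delta B/4\rfloor$. Since $\mu B\le1$,
$$B'\le\tfrac54B,\qquad(2B'-1)\mu\le1-\tfrac\delta2,\qquad\rho^2\le(1+\tfrac\delta4)\mu.\tag{2.1}$$
In particular, $B'\mu\le1$ and $(B'-1)\mu\le1/2$.

### 2.3 Algorithm Details

#### 2.3.1 Energy Phase

We first show that thresholding turns a constant ratio into $1+O(\mu B)$.

**Lemma 2.2.** *Suppose that after step 1 of some round, $|U\cup S|\le B'$ and $\|r\|\le\Gamma$, where $\Gamma\ge6\sigma$. Then the candidate of that round satisfies $\|\mathbf A-\Phi z\|^2\le\sigma^2+44\mu B\,\Gamma^2$.*

*Proof.* Define
$$F(y)=\|r\|^2-2\langle r,\Phi(y-u)\rangle+\|y-u\|^2 .$$
Then $F(y)-\|y-v\|^2$ does not depend on $y$, and
$$\|\mathbf A-\Phi y\|^2-F(y)=\|\Phi(y-u)\|^2-\|y-u\|^2.\tag{2.2}$$

The entries of $v$ outside $U\cup H$ have magnitude at most $\rho\Gamma$. Hence $\sum_{i\in S}v_i^2\le\|z\|^2+B\rho^2\Gamma^2$. Also $\|z-v\|^2=\|v\|^2-\|z\|^2$ and $\|z^*-v\|^2\ge\|v\|^2-\sum_{i\in S}v_i^2$. Therefore
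$$F(z)\le F(z^*)+\tfrac54\mu B\,\Gamma^2.$$

The vector $z^*-u$ has at most $B'$ nonzero entries, so Lemma 2.1 gives
$$\|z^*-u\|^2\le2\|\Phi(z^*-u)\|^2\le2(\Gamma+\sigma)^2\le3\Gamma^2.$$
By (2.2), $F(z^*)\le\sigma^2+\frac{15}4\mu B\,\Gamma^2$. Consequently
$$F(z)\le\sigma^2+5\mu B\,\Gamma^2\le5.1\,\Gamma^2.\tag{2.3}$$

Let $s=\|z-u\|$. The vector $z-u$ has at most $B+B'$ nonzero entries, and $(B+B'-1)\mu\le\min(1,\frac94\mu B)$. Thus $\|\Phi(z-u)\|\le\sqrt2\,s$, and $F(z)\ge s^2-2\sqrt2\,\Gamma s$. With (2.3), this yields $s^2\le(\sqrt2+\sqrt{7.1})^2\Gamma^2\le17\Gamma^2$. Applying (2.2) once more,
$$\|\mathbf A-\Phi z\|^2\le\sigma^2+\big(5+\tfrac94\cdot17\big)\mu B\,\Gamma^2.\qquad∎$$

#### 2.3.2 Error Phase

**Lemma 2.3.** *After step 1 of some round, $|U\cup S|\le B'$ and $\|r\|\le6\sigma\delta^{-3/2}$.*

*Proof.* We first enlarge $S$ to absorb the atoms that correlate well with the optimal residual. Put $\tau=2\sigma/\sqrt{\delta B}$ and start with $T=S$. Let $e$ be the residual of $\mathbf A$ after projection on the atoms in $T$. While some atom has $|\langle e,\phi_i\rangle|>\tau$, add it to $T$ and update $e$. Each addition lowers $\|e\|^2$ by more than $\tau^2$, so there are at most $\delta B/4$ additions (none if $\sigma=0$). In the end,
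$$|T|\le B',\qquad\|e\|\le\sigma,\qquad|\langle e,\phi_i\rangle|\le\tau\ \text{ for all }i.$$

Consider the last round that begins with $U\subseteq T$. There $r=\Phi h+e$ with $h$ supported on $T$. Put $X=\|\Phi h\|$. By orthogonality, $\|r\|^2\le X^2+\sigma^2$. The number of this round is at most $B'<2B$, so one of two cases occurs.

*The list is empty.* By Lemma 2.1 and (2.1),
$$X^2\ge\frac{1-(B'-1)\mu}{B'}\|h\|_1^2\ge\Big(\mu+\frac\delta{2B'}\Big)\|h\|_1^2\ge(1+\tfrac\delta2)\mu\|h\|_1^2.$$
On the other hand, $X^2=\langle r,\Phi h\rangle\le\rho\|r\|\|h\|_1$. Together these give
$$(1+\tfrac\delta2)X^2\le(1+\tfrac\delta4)(X^2+\sigma^2),$$
so $X^2\le5\sigma^2/\delta$.

*Step 4 selects some $j\notin T$.* Compare $\phi_j$ with the atom at which $|h_i|$ is largest:
$$\big(1-(B'-1)\mu\big)\|h\|_\infty\le|\langle r,\phi_j\rangle|\le B'\mu\|h\|_\infty+\tau.$$
By (2.1), $\|h\|_\infty\le2\tau/\delta$. Hence $X^2\le\frac32B'\|h\|_\infty^2\le30\sigma^2/\delta^3$.

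In both cases $\|r\|^2\le31\sigma^2/\delta^3$. ∎

#### 2.3.3 Amplifying the Gap

It remains to carry out step 2 quickly. The next lemma is the central one. We write $\mathsf M(a,b,c)$ for the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix, with dimensions rounded up.

**Lemma 2.4.** *Let $\mathcal D$ be $\mu$-coherent and let $0<\theta,\lambda\le1$. Put $L=\lceil\ln n/\ln(1+\theta)\rceil$ and $d=2N/\lambda^2$, and assume*
$$n\mu^2\lambda^2\ge8L.\tag{2.4}$$
*For $k=1,\dots,L$ there are vectors $w^k_1,\dots,w^k_n$ and a map $x\mapsto y^k(x)$, in dimension at most $d$, such that the following hold for every unit vector $x\in\mathbb R^N$.*

1. *For every $k$, $\ \frac1n\sum_i\langle y^k(x),w_i^k\rangle^2\le2\lambda$.*
2. *If $|\langle x,\phi_i\rangle|\ge(1+2\theta)\sqrt\mu$, then $|\langle y^k(x),w_i^k\rangle|\ge\theta$ for some $k$.*

*All the $w_i^k$, and all the $y^k(x)$ for $Q$ given vectors $x$, can be computed in time*
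$$O\Big(L\big(d^3\log^2(nd)+\mathsf M(d,n,d)+\mathsf M(n+Q,d,d)\big)\Big).$$

*Proof.* For $k=0,\dots,L$ we construct auxiliary vectors $\psi_i^k$ and $f^k(x)$, of dimension at most $2/\lambda^2$, such that for every $i$,
$$\frac1n\sum_j\langle\psi_i^k,\psi_j^k\rangle^2\le1+\frac kL,\qquad\|\psi_i^k\|^2\le\frac2\lambda,\qquad\|f^k(x)\|\le1.\tag{2.5}$$
For $k=0$, all of them are the scalar $1$.

*Tensoring.* Given level $k-1$, put
$$a_i=\psi_i^{k-1}\otimes\frac{\phi_i}{\sqrt\mu},\qquad y^k(x)=f^{k-1}(x)\otimes x,\qquad\Sigma=\frac1n\sum_ia_ia_i^T.$$
For $j\ne i$, coherence gives $|\langle a_i,a_j\rangle|\le|\langle\psi_i^{k-1},\psi_j^{k-1}\rangle|$. For $j=i$, (2.4) gives $\|a_i\|^4\le4/(\lambda\mu)^2\le n/(2L)$. Hence
$$a_i^T\Sigma a_i=\frac1n\sum_j\langle a_i,a_j\rangle^2\le1+\frac{k-1}L+\frac1{2L}.\tag{2.6}$$
Averaging over $i$ bounds the Frobenius norm: $\|\Sigma\|_F^2\le2$.

*Truncating.* Compute an orthogonal matrix $O$ such that the off-diagonal part of $O^T\Sigma O$ has Frobenius norm at most $n^{-2}$. Jacobi's method [8] does this with $O(d^2\log n)$ rotations, since each rotation multiplies the squared off-diagonal norm by at most $1-2/d^2$. With the entries in a heap, a rotation costs $O(d\log d)$.

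Let $\tilde\Sigma=O\,\mathrm{diag}(O^T\Sigma O)\,O^T$. This matrix is positive semidefinite, with $\|\tilde\Sigma-\Sigma\|\le n^{-2}$ and $\|\tilde\Sigma\|_F^2\le2$. Let $V$ consist of the columns of $O$ whose eigenvalue for $\tilde\Sigma$ exceeds $\lambda$. There are at most $2/\lambda^2$ of them. With $P=VV^T$, define
$$\psi_i^k=V^Ta_i,\qquad f^k(x)=V^Ty^k(x),\qquad w_i^k=(I-P)a_i.$$
These formulas give the stated running time.

*The invariant.* Clearly $\|f^k(x)\|\le\|y^k(x)\|\le1$. Fix $i$ and put $p=Pa_i$. Since $n\ge8L$, we have $n^{-2}\|a_i\|^2\le n^{-3/2}\le1/(8L)$. Since $P$ is a spectral projection of $\tilde\Sigma$,
$$\lambda\|p\|^2\le p^T\tilde\Sigma p\le a_i^T\tilde\Sigma a_i\le a_i^T\Sigma a_i+\frac1{8L}\le2.$$
This bounds $\|\psi_i^k\|=\|p\|$. Moreover, by (2.6),
$$\frac1n\sum_j\langle\psi_i^k,\psi_j^k\rangle^2=p^T\Sigma p\le p^T\tilde\Sigma p+\frac1{8L}\le a_i^T\Sigma a_i+\frac1{4L}\le1+\frac kL.$$
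So (2.5) holds at level $k$.

*Part 1.* With $y=y^k(x)$, the average in question equals $y^T(I-P)\Sigma(I-P)y$. This is at most $\lambda+n^{-2}\le2\lambda$.

*Part 2.* Splitting $\langle y^k(x),a_i\rangle$ along $P$ and $I-P$ gives
$$\langle f^{k-1}(x),\psi_i^{k-1}\rangle\,\frac{\langle x,\phi_i\rangle}{\sqrt\mu}=\langle f^k(x),\psi_i^k\rangle+\langle y^k(x),w_i^k\rangle.$$
Suppose that the last term has magnitude less than $\theta$ for every $k$. The numbers $t_k=|\langle f^k(x),\psi_i^k\rangle|$ then satisfy $t_0=1$ and $t_k\ge(1+2\theta)t_{k-1}-\theta$. By induction, $t_k\ge(1+\theta)^k$, so $t_L\ge n$. But (2.5) and (2.4) give $t_L\le\sqrt{2/\lambda}\le n^{1/4}$, a contradiction. ∎

#### 2.3.4 Locating Large Entries

The next lemma combines the sketching ideas credited in §1.5.

**Lemma 2.5.** *Let $0<\theta,\lambda\le1\le K$ and $0<p<1/2$. Let $M$ be a $Q\times n$ matrix, given as the product of a $Q\times d$ and a $d\times n$ matrix. Suppose that in every row and every column of $M$, the mean square entry is at most $K\lambda$. Let $1\le g_1\le Q$ and $1\le g_2\le n$ satisfy $g_1g_2=1/\lambda$. In time*
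$$\big((n+Q)d+\mathsf M(Q/g_1,d,n/g_2)\big)\cdot\big(K\log(nQ/p)/\theta\big)^{O(1)}$$
*one can output a set of positions that, with probability at least $1-p$, contains every $(q,i)$ with $|M_{qi}|\ge\theta$.*

*Proof.* Label position $(q,i)$ by $\ell=\lceil\log_2Q\rceil+\lceil\log_2n\rceil$ bits, first those naming $q$ and then those naming $i$. Put
$$J=12K\ell/\theta^2,\qquad m_1=\lceil JQ/g_1\rceil,\qquad m_2=\lceil Jn/g_2\rceil.$$
Assign each row to one of $m_1$ buckets and each column to one of $m_2$ buckets, and give them signs $s_q$ and $s_i'$. All these choices are uniform and independent. A *cell* is the set of positions in a given row bucket and column bucket.

For each bit index $t$, each $b\in\{0,1\}$ and each cell, let $Y_{t,b}$ be the sum of $s_qs_i'M_{qi}$ over the positions of the cell whose $t$th bit is $b$. The condition on the bit restricts only rows or only columns. So for fixed $t$ and $b$, we get these sums for all cells by forming signed bucket sums in the two factors of $M$ and then multiplying an $m_1\times d$ by a $d\times m_2$ matrix. For each cell, form the label whose $t$th bit is the $b$ with the larger $|Y_{t,b}|$. Output it if it names a position.

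Fix $(q,i)$ with $|M_{qi}|\ge\theta$, and fix $t$. Let $\xi_0$ and $\xi_1$ be the contributions of the other positions to the two sums in the cell of $(q,i)$. The sign products at distinct positions are orthonormal random variables. Separating the positions in row $q$, those in column $i$, and the rest, we get
$$\mathbb E(\xi_0^2+\xi_1^2)\le\frac{K\lambda n}{m_2}+\frac{K\lambda Q}{m_1}+\frac{K\lambda nQ}{m_1m_2}\le\frac{3K}J=\frac{\theta^2}{4\ell}.$$
Except with probability $1/(2\ell)$, therefore, $\xi_0^2+\xi_1^2<\theta^2/2$. In that event $|\xi_0|+|\xi_1|<\theta$, and bit $t$ is read correctly. So $(q,i)$ is output with probability at least $1/2$. Repeat $\lceil\log_2(nQ/p)\rceil$ times. ∎

#### 2.3.5 Putting the Pieces Together

Let $\omega(k)$ be the exponent of $\mathsf M(m,m^k,m)$ as a power of $m$. It does not change when the three dimensions are permuted (see [13]). We use three sets of known bounds, one for each case below.

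- **(a)** $\omega(1)<2.81$ [20] and $\omega(1/2)<2.047$ [13, Table 1].
- **(b)** $\omega(1)\le9/4$ [16] and $\omega(2/3)\le49/24$. Both are instances of the bound $\omega(k)\le1+k+1/(4k)$ for $k\ge1/2$ [1, 23]. These sources are recent preprints, and only case (b) depends on them.
- **(c)** $\omega(k)-k\to1$ as $k\to\infty$ [15].

Fix $\eta>0$, and let $W(n,Q)$ denote any one of
$$\text{(a) }\ \frac{nQ}{\min(n,Q)^{0.18}},\qquad\text{(b) }\ \frac{nQ}{\min(n,Q)^{1/4-\eta}},\qquad\text{(c) }\ Qn^{2/3+\eta}.$$
Case (c) requires $Q\ge n^{C}$, for a constant $C$ depending only on $\eta$. The notation $\tilde O$ hides a factor $(\log(nQ)/(\mu\beta))^{O(1)}$ with an absolute exponent, and a constant depending on $\eta$.

**Theorem 2.1.** *Given a $\mu$-coherent dictionary, $0<\beta\le1$, and vectors $x_1,\dots,x_Q$, one can compute all the lists $H_\beta(x_q)$ in time $\tilde O((n+Q)N+W(n,Q))$, with probability at least $1-(nQ)^{-4}$.*

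*Proof.* We may assume that the $x_q$ are unit vectors, and that $(1+\beta)\sqrt\mu<1$, since otherwise the lists are empty.

*Reducing the dimension.* Apply a Johnson–Lindenstrauss map [10] to the atoms and queries, and renormalize. In dimension $\tilde O(1)$, and in time $\tilde O((n+Q)N)$, this preserves all inner products to within $\beta\mu/8$ with high probability. The new dictionary is $\mu'$-coherent for $\mu'=(1+\beta/8)\mu\le1$. Every sought pair now has correlation greater than
$$(1+7\beta/8)\sqrt\mu\ge(1+\beta/2)\sqrt{\mu'}.$$
It suffices to compute the lists $H_{\beta/2}$ in the new instance. By Lemma 2.1 each has at most $1/(\beta\mu)$ members, which we then test in $\mathbb R^N$. From now on we work in the new instance, with $\theta=\beta/4$.

*One pass.* Consider a subdictionary of $m\le Q$ atoms. We show how to find all the listed pairs for at least half of these atoms. Choose parameters as follows, with $D=\lambda^{-2}$.

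| Case | $\lambda$ | $g_1$ | $g_2$ | $D$ |
|---|---|---|---|---|
| (a) | $m^{-2/9}$ | $m^{1/9}$ | $m^{1/9}$ | $m^{4/9}$ |
| (b) | $m^{-2/7}$ | $m^{1/7}$ | $m^{1/7}$ | $m^{4/7}$ |
| (c) | $m^{-1/3}$ | $m^{1/3}$ | $1$ | $m^{2/3}$ |

In every case $m\lambda^2\ge m^{1/3}$. So if $m=1$, or if (2.4) fails for the subdictionary, then $m=\tilde O(1)$ and we test all pairs directly.

Otherwise apply Lemma 2.4, with $L=\tilde O(1)$ and $d=\tilde O(D)$. It gives, in factored form, the matrices
$$M^k_{qi}=\langle y^k(x_q),w_i^k\rangle,\qquad k=1,\dots,L.$$
Each row has mean square at most $2\lambda$. Call atom $i$ *crowded* if, for some $k$, column $i$ of $M^k$ has mean square greater than $4L\lambda$. By Markov's inequality each $k$ accounts for at most $m/(2L)$ such atoms, so at most half the atoms are crowded. The column means are
$$(w_i^k)^T\Big(\frac1Q\sum_qy^k(x_q)\,y^k(x_q)^T\Big)w_i^k,$$
and all of them can be computed in time $\tilde O(\mathsf M(D,Q,D)+\mathsf M(m,D,D))$.

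Replace $w_i^k$ by zero for each crowded atom. Apply Lemma 2.5 to each $M^k$ with $K=4L$, and test every position returned, at cost $\tilde O(1)$ each. By part 2 of Lemma 2.4, this finds every listed pair whose atom is not crowded.

*The cost of a pass.* A pass takes time
$$\tilde O\big(D^3+\mathsf M(Q,D,D)+\mathsf M(D,Q,D)+\mathsf M(Q/g_1,D,m/g_2)\big).$$
In cases (a) and (b), cut each of the two middle products into $O(Q/D)$ square products. Cut the last into $O(Q/m)$ products of shape $(m/g_1,D,m/g_2)$.

In case (a), the first term is at most $Qm^{1/3}$ and the middle terms are $O(QD^{1.81})=O(Qm^{0.81})$. The last is $O\big((Q/m)\,m^{(8/9)\cdot2.047}\big)=O(Qm^{0.82})$.

In case (b), the first term is at most $Qm^{5/7}$ and the middle terms are $O(Qm^{5/7+\eta})$. The last is $O\big((Q/m)\,m^{(6/7)(49/24)+\eta}\big)=O(Qm^{3/4+\eta})$.

In case (c), choose $k\ge1$ with $\omega(k)<k+1+\eta$, and let $C=k+1$. For $a\ge b^k$, cutting into blocks shows that $\mathsf M(a,b,b)$ and $\mathsf M(b,a,b)$ are $O(ab^{1+\eta})$. The first term is $m^2\le Q$ and the middle terms are $O(QD^{1+\eta})$. The last is at most $\mathsf M(Q/g_1,m,m)=O(Qm^{2/3+\eta})$.

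*All passes.* Suppose $n\le Q$. Run a pass on the whole dictionary, then a fresh pass on its crowded atoms, and so on. There are $O(\log n)$ passes. If $Q<n$, as may happen in cases (a) and (b), split the dictionary into $\lceil n/Q\rceil$ parts of at most $Q$ atoms and treat each in this way. The total is $\tilde O(W(n,Q))$.

Finally, divide the failure probability $(nQ)^{-4}$ equally among the dimension reduction and the calls to Lemma 2.5. This costs only logarithmic factors. A run that exceeds the time bound is abandoned. ∎

**Theorem 2.2 (Main theorem).** *Let $\mathcal D$ be a $\mu$-coherent dictionary of $n$ atoms in $\mathbb R^N$, and suppose $(2B-1)\mu\le1-\delta$ with $0<\delta<1$. Given $\mathcal D$ and any $Q$ signals, one can compute $B$-term representations such that, with probability at least $1-1/(nQ)$, every signal $\mathbf A$ and its representation $\mathbf R$ satisfy*
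$$\|\mathbf A-\mathbf R\|^2\le\Big(1+\frac{1600\,\mu B}{\delta^3}\Big)\|\mathbf A-\mathbf R_{\rm opt}\|^2.$$
*The total time is $\big((n+Q)N+W(n,Q)\big)\big(\log(nQ)/(\mu\delta)\big)^{O(1)}$.*

*In particular, if $0<\epsilon\le1$ and the coherence is at most $\epsilon/(1000B)$, then errors within a factor $1+\epsilon$ of optimal are obtained in time*
$$\big((n+Q)N+W(n,Q)\big)\big(B\log(nQ)/\epsilon\big)^{O(1)}.$$

*Proof.* Run the algorithm of §2.2 on all the signals together. Carry out step 2 of each round by one call to Theorem 2.1, with fresh randomness. There are at most $2B+1\le3n$ calls, so all succeed with the stated probability. Since $B\le1/\mu$ and $|H|\le1/(2\beta\mu)$, the other steps cost $\tilde O(N)$ per signal.

Lemmas 2.3 and 2.2, with $\Gamma=6\sigma\delta^{-3/2}$, give the error bound, because $44\cdot36<1600$. For the last assertion take $\mu=\epsilon/(1000B)$ and $\delta=0.99$. The ratio is then at most $1+2\epsilon\le(1+\epsilon)^2$. ∎

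Taking $\sigma=0$ shows that exactly $B$-term signals are recovered throughout the range $(2B-1)\mu<1$. The exponent of $n$ does not deteriorate near the threshold.

For signals that arrive one at a time, we combine the same reduction with a lookup table in the manner of [12], indexed by the sign sketches of [3].

**Theorem 2.3.** *Under the hypotheses of Theorem 2.2, $\mathcal D$ can be preprocessed in time and space $Nn^{O(1/(\mu\delta^2))}$ so that any given signal is represented with ratio $1+1600\mu B/\delta^3$, with probability at least $1-1/n$, in time $N(\log n/(\mu\delta))^{O(1)}$. For coherence at most $\epsilon/(1000B)$, this gives error $(1+\epsilon)\sigma$ with preprocessing $Nn^{O(B/\epsilon)}$ and query time $N(B\log n/\epsilon)^{O(1)}$.*

*Proof.* Sketch a vector by the signs of its inner products with $m$ independent Gaussian vectors. For unit vectors $x$ and $\phi$, each sign differs with probability $\arccos\langle x,\phi\rangle/\pi$. If a fraction $f$ of the signs differ, estimate $\langle x,\phi\rangle$ by $\cos\pi f$. By Hoeffding's inequality, some $m=O(\log n/(\mu\beta^2))$ makes the error at most $\beta\sqrt\mu/4$ except with probability $n^{-6}$.

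For each of the $2^m$ sketches, store the atoms whose estimate exceeds $(1+3\beta/4)\sqrt\mu$ in magnitude. For fixed $x\ne0$, except with probability $n^{-5}$, the stored set contains $H_\beta(x)$ and is contained in $H_{\beta/2}(x)$. Testing its at most $1/(\beta\mu)$ members gives $H_\beta(x)$ exactly.

With exact lists and a fixed rule for ties, the at most $2B+1$ residuals depend only on the signal and the dictionary. A union bound over these fixed vectors shows that all the lists are correct with probability at least $1-1/n$. The error bounds follow as in Theorem 2.2. ∎

## 3 Special Dictionaries

### 3.1 Codes and Designs

Take any $n$ binary words of length $N$ whose pairwise relative distances lie in $[(1-\mu)/2,(1+\mu)/2]$. As normalized sign vectors they form a $\mu$-coherent dictionary. Theorem 2.1 lists, for each received word in a batch, all codewords at relative distance less than $(1-(1+\beta)\sqrt\mu)/2$. This approaches the Johnson radius as $\beta\to0$, with no change in the exponent of $n$. The code needs no linear or algebraic structure.

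The combinatorial designs of [7, §3.2] have $\Omega(N^{(d+1)/2})$ atoms and coherence $d/\sqrt N$. For them, the number of terms allowed at accuracy $1+\epsilon$ grows from order $(\epsilon\sqrt N/d)^{1/2}$ to order $\epsilon\sqrt N/d$. For fixed $d$, the factors hidden in our time bound amount to a power of $N$ that does not depend on $d$, so the saving of $n^{0.18}$ dominates them once $d$ is large. For small dictionaries, such as spikes and sinusoids, we improve only the error guarantee.

### 3.2 Hard Dictionaries

The Orthogonal Vectors Conjecture (OVC) says that for every $a>0$ there is a $c$ such that time $O(m^{2-a})$ does not suffice to detect an orthogonal pair between two sets of $m$ vectors in $\{0,1\}^{c\log m}$. It follows from the Strong Exponential Time Hypothesis. We assume it for randomized algorithms, in the model of computation under discussion.

Rubinstein [19, Theorem 4.1] proved the following consequence. For every $a>0$ there is a $\Delta>0$ such that time $O(m^{2-a})$ does not suffice to approximate, within a factor $1+\Delta$, the least Hamming distance between two sets of $m$ points in $\{0,1\}^{O(\log m)}$. We embed this problem below the Johnson bound.

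**Theorem 3.1.** *Assume OVC. For every $0<\gamma<1$ and $C\ge1$ there is a $\kappa>0$ such that the following holds for all fixed $B\ge1$ and $0<\mu\le1/B$. No algorithm takes a $\mu$-coherent dictionary of $n$ atoms in dimension $N\le\log^2n$ and $Q\ge n^C$ signals, runs in time $O(Qn^{1-\gamma})$, and gives each signal, with probability at least $2/3$, a $B$-term representation of ratio $1+\kappa\mu B$.*

*In particular, this ratio cannot be achieved with preprocessing time $O(n^C)$ and query time $O(n^{1-\gamma})$.*

*Proof.* Take $\Delta$ from Rubinstein's theorem with $a=\gamma/(2C)$. Put
$$\alpha=\tfrac1{10}\big(\tfrac14-4^{-1-\Delta}\big),\qquad\kappa=\alpha^2,\qquad\nu=\alpha\mu.$$
Suppose the algorithm exists, and let $X,Y$ be two sets of $m$ points. Distance zero is detected by sorting. It then suffices, for each positive integer $R=O(\log m)$, to distinguish least distance at most $R$ (the *near* case) from least distance greater than $(1+\Delta)R$ (the *far* case).

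Choose a set of coordinates by including each with probability $(1-2^{-1/R})/2$. For points at distance $t$, the product of their $\pm1$ parities on this set has mean $2^{-t/R}$. Using $O(\log m)$ independent sets, map each point $x$ to a normalized sign vector $\bar x$. With high probability, every squared inner product is within $\alpha$ of the corresponding $4^{-t/R}$. In the near case some $x\in X$ and $y\in Y$ then have $\langle\bar x,\bar y\rangle^2\ge\frac14-\alpha$. In the far case all such pairs have $\langle\bar x,\bar y\rangle^2\le\frac14-9\alpha$.

Let $n=B\lfloor m^{1/C}/B\rfloor$, and cover $Y$ by $O(m/n)$ groups of $n/B$ points. For each group form the $n$ atoms
$$\phi_{y,j}=\big(\sqrt\nu\,\bar y,\ \sqrt{1-\nu}\,c_{y,j}\big),\qquad y\text{ in the group},\quad1\le j\le B.$$
Here the $c_{y,j}$ are unit vectors with pairwise inner products at most $\nu$ in magnitude. Random normalized sign vectors of length $O(\nu^{-2}\log m)$ have this property with high probability. The dictionary has coherence at most $2\nu\le\mu$, and its dimension is at most $\log^2n$ for large $m$. The signals are the $m\ge n^C$ unit vectors $(\bar x,0)$ with $x\in X$.

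The Gram matrix $G$ of any $B$ atoms has its eigenvalues in $[1-2\alpha,1+2\alpha]$. If $b$ is the vector of their inner products with a signal, the least squared error over their span is $1-b^TG^{-1}b$. In the far case, every representation of every signal therefore has squared error at least
$$1-\nu B\,\frac{1/4-9\alpha}{1-2\alpha}\ge1-\nu B\big(\tfrac14-8\alpha\big).$$
In the near case, the atoms $\phi_{y,1},\dots,\phi_{y,B}$ show that for some group and some signal,
$$\sigma^2\le1-\nu B\,\frac{1/4-\alpha}{1+2\alpha}\le1-\nu B\big(\tfrac14-2\alpha\big).$$
Since $\kappa\mu B=\alpha\nu B$, with probability at least $2/3$ the algorithm returns for that signal a squared error of at most $1-\nu B(\frac14-3\alpha)$.

So we can tell the cases apart by running the algorithm $O(\log m)$ times on each group and evaluating the errors. Over all $R$, this takes time $m^{2-\gamma/C}(\log m)^{O(1)}=O(m^{2-a})$, a contradiction. ∎

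## 4 Concluding Remarks

For $\mu B\le1/4$, Theorems 2.2 and 3.1 determine the best ratio available at amortized cost $n^{0.83}$, say: under OVC it is $1+\Theta(\mu B)$. The explanation lies at correlation $\sqrt\mu$. Atoms above that level can be found quickly in every incoherent dictionary. Atoms below it can encode a general nearest neighbor problem, and $B$ of them carry a fraction of the energy of order $\mu B$.

Three questions remain. We do not know the best amortized exponent, and have no lower bound matching $2/3$. We do not know whether a single signal can be handled in time $n^{1-\gamma}$ after preprocessing $n^C$, with $\gamma$ and $C$ independent of $B$ and $\epsilon$; Theorem 2.2 needs a batch, and the table in Theorem 2.3 has a growing exponent. Finally, our bounds rest on fast matrix multiplication, and we have not studied whether the method can be made practical.
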